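\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[sort]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]

\def\SM{{\mathcal S}}
\def\AM{{\mathcal A}}
\def\RM{{\mathcal R}}
\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\KL{\mathrm{KL}}
\def\eps{\varepsilon}
\def\tO{\widetilde{\mathcal O}}
\def\tT{\widetilde{\Theta}}

\title{The Price of Rarely Visited States in\\ Penalized Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Markov decision processes (MDPs) with a divergence penalty can be learned from one trajectory of a geometrically mixing chain. The known guarantee is a large power of $1/d$, where $d$ is the smallest stationary probability. Results for ordinary MDPs suggest that $H^2/(d\eps^2)$ steps should be enough for accuracy $\eps$ and effective horizon $H$. We show that this is false whenever the penalty weight is below an explicit critical value, and we find the correct rate. For the $\chi^2$ penalty it is
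\[
\tT\left(\frac1{\eps^2}\min\left\{\frac{H^4}{d},\ \frac{H}{d^{5/2}}+\frac{H^2}{d^{5/3}}\right\}\right).
\]
For the Cressie--Read penalty of order $k>1$, the exponent $5/3$ becomes $1+\max\{\frac{k}{2k-1},\frac{k-1}{k}\}$, whose minimum over $k$ is the golden ratio. These lower bounds hold for every estimator, already with a single action. The matching upper bounds hold for any number of actions, provided an optimal policy satisfies the same mixing condition as the data. Above the critical weight, the rate for this class is $\tT(H^2/(d\eps^2))$. Our main tool is a Lyapunov function for the worst-case dynamics, built from the one-sided Hardy--Littlewood maximal function of the set of state values.
\end{abstract}

\section{Introduction}

A policy trained in one environment is often used in a slightly different one. Robust MDPs \citep{iyengar,nilim} prepare for this by letting an adversary choose the transition probabilities. In the penalized form studied by \citet{yang23}, the adversary pays $\lambda$ times an $f$-divergence from the nominal transitions. This form has a one-dimensional dual, which lets a Q-learning algorithm solve it from a single trajectory.

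Suppose that the observed chain mixes geometrically with rate $\rho$ and that all its stationary probabilities are at least $d$. Let $H=(1-\gamma)^{-1}$, where $\gamma$ is the discount factor. For the $\chi^2$ penalty, Theorem~5.1 of \citet{yang23} bounds the error after $T$ steps by $d^{-3}T^{-1/3}$ times a polynomial in $H$. Accuracy $\eps$ therefore takes $d^{-9}\eps^{-3}\,\mathrm{poly}(H)$ steps. There is a natural target for improving this. An ordinary MDP that mixes needs about $H^2/\eps^2$ samples from each state-action pair \citep{wbg}, and the trajectory returns to each pair about once in $1/d$ steps or sooner. This leads to our question:
\begin{quote}
\textit{Can a mixing robust MDP be learned from $\tO(H^2/(d\eps^2))$ steps? If not, what is the best possible dependence on $d$ and $H$?}
\end{quote}

\paragraph*{Contributions.}
We answer the question for every Cressie--Read penalty of order $k>1$. The case $k=2$ is the $\chi^2$ penalty. Put $m=k/(k-1)$ and
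\begin{equation}\label{eq:rate}
\lambda_c:=\frac{k-1}{\rho^{1-k}-1},\qquad
\theta:=\max\Big\{\frac{m}{m+1},\frac1m\Big\},\qquad
\Gamma:=\min\Big\{H^{m+2},\ \frac{H}{d^{1+1/m}}+\frac{H^2}{d^{\theta}}\Big\}.
\end{equation}
We consider MDPs in which the behavior policy and an optimal policy both satisfy the mixing condition. With one action this is exactly the mixing assumption of \citet{yang23}. Our main result, Theorem~\ref{thm:markov}, states that the minimax trajectory length is
\[
\tT\Big(\frac{\Gamma}{d\eps^2}\Big)\quad\text{if }\lambda<\lambda_c,
\qquad\qquad
\tT\Big(\frac{H^2}{d\eps^2}\Big)\quad\text{if }\lambda>\lambda_c .
\]
It holds for all $\eps\le1$, with no burn-in term and no relation assumed between $H$ and $d$. For long horizons, the exponent of $1/d$ thus jumps from $1$ to $1+\theta$ as $\lambda$ drops below $\lambda_c$.

The lower bound comes from the following mechanism. When $\lambda<\lambda_c$, the adversary can afford to keep the process among the rare states forever. It can then make repeated use of a rare transition \emph{out of} a rare state. For the $\chi^2$ penalty we build a cycle of about $d^{-1/3}$ rare states, closed by a transition of probability about $d^{2/3}$. The data contain this transition once in $d^{-5/3}$ steps, yet doubling its probability changes the value by $\Omega(H)$. For $k>(3+\sqrt5)/2$ a different cycle, with only polylogarithmically many states, is harder.

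To show that no instance is harder still, we must control a worst-case chain that need not mix at all. We prove that few states can have a value far below the maximum, and that the worst-case chain climbs slowly through a range of values containing few states. Large drops in value, which cause the statistical error, are therefore infrequent.

\paragraph*{Related Work.}
The closest work is \citet{yang23}, from which we take the model and the mixing assumption. Its lower bounds are for a generative model and do not involve $d$. A penalized robust MDP is an MDP with a recursive optimized certainty equivalent \citep{bental}. For these, \citet{mt26} prove a value-learning bound that amounts to $\tO(H^{2m+2}/\eps^2)$ samples per pair for our penalties, and \citet{bahrami} sharpen the known bounds for the KL penalty. Neither result uses mixing. For single trajectories, \citet{jiao} obtain the rate $T^{-1/2}$ under total variation constraints, and \citet{wz26} obtain it for an approximate robust objective.

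Without robustness, the cost of Markovian data is linear in $1/d$ \citep{li20}, and mixing lowers the horizon dependence from $H^3$ \citep{azar} to $H^2$ \citep{wbg}. For constrained robust MDPs without mixing, see \citet{shi}. \citet{cws} recover $H^2$ under KL and Cressie--Read constraints. Their bound grows with the inverse of the smallest positive transition probability, and their radius is so small that every admissible kernel mixes. \citet{ycc} give span-based minimax rates for average reward under total variation constraints. We assume nothing about individual transition probabilities, and our main regime is the one in which the adversary can destroy mixing. We know of no earlier lower bound in this setting that is superlinear in $1/d$ at the horizon dependence $H^2$.

Several of our ideas have classical sources. In exponential-utility control, \citet{ccfg} showed that a Doeblin condition guarantees a solution of the average optimality equation only for small risk sensitivity. The weight $\lambda_c$ is a quantitative counterpart of that observation. The Cressie--Read dual is standard \citep{dn}. Summing one-step variances along a trajectory goes back at least to \citet{azar}. Our Lyapunov function uses the rising sun argument of \citet{riesz}, and the use of powers of maximal functions as weights is due to \citet{coifman}.

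Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:val} studies the value function and constructs the Lyapunov function. Sections~\ref{sec:gen} and~\ref{sec:markov} give the minimax rates for a generative model and for Markovian data, and Section~\ref{sec:conc} lists what remains open. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

We fix $k>1$, $\lambda>0$, $\rho\in(0,1)$ and $M\ge1$. The letters $c,C$ denote positive constants that depend only on these four numbers and may change from line to line. We write
\[
m=\frac{k}{k-1},\qquad \Lambda=m\lambda,\qquad h=1+(m-1)\lambda,\qquad \ell=\log(e/d).
\]
In our results, $\tO$ and $\tT$ hide such constants and powers of $\ell$. The Lebesgue measure of $U\subset\mathbb R$ is $|U|$.

\paragraph*{Distributionally Robust Optimization}
The divergence of \citet{cressie} is generated by $f(t)=(t^k-kt+k-1)/(k-1)$, normalized here so that $k=2$ gives $(t-1)^2$. If $\nu$ has density $w$ with respect to $P$, then $D(\nu\|P)=(m-1)(\EB_Pw^k-1)$. For a function $V$ on a finite set, let
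\[
\RM(P,V):=\min_{\nu\ll P}\big\{\EB_\nu V+\lambda D(\nu\|P)\big\}.
\]
This functional is monotone in $V$, commutes with adding constants, and lies between $\min V$ and $\EB_PV$.

\begin{lem}\label{lem:dual}
There is a unique $b\in[\min V+\Lambda,\max V+\Lambda]$ such that $z:=(b-V)_+$ and $w:=(z/\Lambda)^{m-1}$ satisfy $\EB_Pw=1$. The distribution $\nu=wP$ attains $\RM(P,V)$, and
\begin{equation}\label{eq:dual}
\RM(P,V)=\max_{\eta\in\mathbb R}\Big\{\eta-(m-1)\lambda-\lambda\EB_P\Big(\frac{(\eta-V)_+}{\Lambda}\Big)^m\Big\}
=b-(m-1)\lambda-\frac{\EB_\nu z}{m},
\end{equation}
with the maximum attained at $\eta=b$.
\end{lem}

\paragraph*{Robust Markov Decision Processes}
Consider a finite MDP $\langle\SM,\AM,P^*,R,\gamma\rangle$ with rewards in $[0,1]$. Its optimal penalized values are the unique solution of
\[
Q^*(s,a)=R(s,a)+\gamma\RM(P^*_{s,a},V^*),\qquad V^*(s)=\max_aQ^*(s,a),
\]
since the associated Bellman operator is a $\gamma$-contraction \citep[Proposition~3.1]{yang23}. An action attaining the maximum is called greedy. Because $0\le V^*\le H$,
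\begin{equation}\label{eq:step}
\RM(P^*_{s,a},V^*)\le V^*(s)+1\ \text{ for all }a,\qquad
\RM(P^*_{s,a},V^*)\ge V^*(s)-1\ \text{ for greedy }a.
\end{equation}

\paragraph*{Mixing and Sample Complexity}
A Markov kernel $K$ is \emph{$(M,\rho,d)$-mixing} if it has a stationary distribution $\mu$ with $\min_x\mu(x)\ge d$ and $\max_xd_{TV}(K^t(x,\cdot),\mu)\le M\rho^t$ for all $t\ge0$. An instance consists of an MDP and a behavior policy $\pi_b$. Both assumptions below refer to the nominal kernel $P^*$.

\begin{asmp}\label{a:beh}
The state-action chain of $\pi_b$ is $(M,\rho,d)$-mixing.
\end{asmp}
\begin{asmp}\label{a:opt}
The state chain of some stationary policy that plays only greedy actions is $(M,\rho,d)$-mixing.
\end{asmp}

Assumption~\ref{a:beh} is Assumption~5.1 of \citet{yang23}, and it implies $|\SM||\AM|\le1/d$. The two assumptions coincide when $|\AM|=1$. Proposition~\ref{prop:drop} treats the class in which the second is dropped.

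An estimator knows everything except $P^*$. It is \emph{$\eps$-accurate} if $\|\widehat Q-Q^*\|_\infty\le\eps$ with probability at least $3/4$ on every instance satisfying both assumptions. Let $n^*$ be the least $n$ for which there is an $\eps$-accurate estimator using $n$ independent next states from each pair $(s,a)$. Let $T^*$ be the least $T$ for which there is one using a trajectory $(s_0,a_0,\dots,s_T)$ of $\pi_b$ with arbitrary $s_0$.

\section{Value Functions of Mixing Robust MDPs}\label{sec:val}

Conditioning on an event of probability $\rho$ costs the adversary $\lambda(m-1)(\rho^{1-k}-1)=\lambda/\lambda_c$. This is the price per step of preventing mixing, while the reward at stake per step is at most $1$. If the price is higher, the value function has bounded span, as it does without robustness.

\begin{prop}\label{prop:span}
If Assumption~\ref{a:opt} holds and $\lambda>\lambda_c$, then $\max V^*-\min V^*\le C$.
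\end{prop}

For smaller weights the span can be polynomial in $1/d$. However, only a few states can lie far below the top. Define the \emph{depth} of a state by $Y(s):=\max V^*-V^*(s)+\Lambda$.

\begin{prop}\label{prop:depth}
If Assumption~\ref{a:opt} holds, then $\sum_sY(s)^m\le C\ell^m/d$.
\end{prop}

\paragraph{A Lyapunov Function.}
We now measure how densely the values of the states fill the line. Let $v_0=\min V^*$ and $U=\bigcup_s[V^*(s),V^*(s)+h]$. For $\alpha\ge0$ and $v>v_0$, set
\[
g(v):=\sup_{x<v}\frac{|U\cap[x,v]|}{v-x}\in(0,1],\qquad
\Psi(v):=\int_{v_0}^vg(x)^{-\alpha}\,dx,
\]
and let $\Psi(v_0)=0$. Thus $g$ is the one-sided maximal function of $U$. The slope of $\Psi$ is $1$ on $U$, and it is large where few values lie nearby on the left.

\begin{lem}\label{lem:sun}
Fix $x\ge v_0$. The ratio $(\Psi(v)-\Psi(x))/(v-x)^{1+\alpha}$ is non-increasing in $v>x$, and it is at least $(1+\alpha)^{-1}|U\cap(-\infty,v]|^{-\alpha}$.
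\end{lem}

The function $\Psi$ is in general neither convex nor concave. The monotonicity in Lemma~\ref{lem:sun} gives a substitute for Jensen's inequality that fits the last expression in \eqref{eq:dual}.

\begin{lem}\label{lem:jensen}
Let $1+\alpha\le m$ and $b>v_0$. Every finitely supported random variable $z\in(0,b-v_0]$ satisfies
\[
\Psi(b)-\Psi\Big(b-\frac{\EB z}{m}\Big)\le\frac{1+\alpha}{m}\,\EB\big[\Psi(b)-\Psi(b-z)\big].
\]
\end{lem}

\begin{thm}[Drift inequality]\label{thm:drift}
Let $0\le\alpha<m-1$ and $\alpha\le m/(m+1)$, and put $\zeta=(m-1-\alpha)/m$. Let $y\ge1$ satisfy $y^m\ge\sum_sY(s)^m$. If $\alpha=0$, it is enough that $y\ge\max\{1,\max Y\}$. Then $\Psi$ is $y^\alpha$-Lipschitz on $[v_0,\max V^*+\Lambda]$.

For any $(s,a)$, take $b,z,\nu$ from Lemma~\ref{lem:dual} applied to $(P^*_{s,a},V^*)$, and let $F(s')=(\Psi(b)-\Psi(V^*(s')))_+$. Then
\begin{gather}
\Psi(b)-(1-\zeta)\EB_\nu F\le\Psi(V^*(s))+h,\label{eq:drift}\\
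z\le y\quad\text{and}\quad z^{m+1}\le Cy^{m-\alpha}F\quad\text{at every }s'.\label{eq:growth}
\end{gather}
\end{thm}

Since $\EB_\nu\Psi(V^*)=\Psi(b)-\EB_\nu F$, inequality \eqref{eq:drift} says that $\Psi(V^*)$ has drift at most $h-\zeta\EB_\nu F$ along the worst-case chain. So the long-run average of $\EB_\nu F$ is at most $h/\zeta$. One sample of the dual objective has variance at most $C\,\EB_\nu z^{m+1}$. By \eqref{eq:growth}, this variance averages to at most $Cy^{m-\alpha}/\zeta$. The two restrictions on $\alpha$ produce the two branches of $\theta$.

\section{Results with a Generative Model}\label{sec:gen}

\subsection{Hard Instances}\label{sec:hard}

Assume $\lambda<\lambda_c$, and put $\sigma=\lambda/\lambda_c$ and $\Delta=(1-\sigma)/8$. We first choose the value function and the worst-case chain. We then find a nominal chain and rewards that produce them.

\paragraph{Ladders.}
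A \emph{ladder} consists of heights $0=u_0<u_1<\dots<u_J=y$ and a kernel $\nu$ on $\{0,\dots,J\}$. From state $i$, the kernel falls to $0$ with probability $q_i$ and otherwise moves to a fixed state $j(i)\in\{i,i+1\}$. We require $q_0=0$, $j(J)=J$ and
\[
q_J=\Delta/L,\qquad L:=\min\{H,\max\{y,t_\nu\}\},
\]
where $t_\nu\le\infty$ is the expected time to reach $J$ from $0$ under $\nu$. (This time does not depend on $q_J$.) The ladder is \emph{admissible} if
\begin{equation}\label{eq:adm}
y_0\le y\le c_1H,\qquad Jdy^m\le c_1,\qquad
q_i\le c_1\ \text{ and }\ \big|(1-q_i/m)u_{j(i)}-u_i\big|\le\Delta\ \text{ for all }i.
\end{equation}
Here $c_1\le1/4$ is a sufficiently small constant, and $y_0\ge1/c_1$ is a sufficiently large one. The conditions for $i=J$ hold automatically because $L\ge y$.

Given a ladder, add a hub state $o$ with height $u_o=y+\Lambda\rho^{1-k}$. The nominal chain has one action.
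\begin{itemize}
\item From $o$, it moves to each $i\in\{0,\dots,J\}$ with probability $d/(1-\rho)$ and otherwise stays.
\item From $i$, it moves to $o$ with probability $1-\rho$, to $0$ with probability $p_i$, and to $j(i)$ with probability $\rho-p_i$.
\end{itemize}

\begin{lem}\label{lem:realize}
For every admissible ladder there are $p_i\in[0,\rho q_i]$ and rewards in $[0,1]$ with the following properties. The nominal chain is $(1,\rho,d)$-mixing, $V^*-u$ is constant, and $\nu(\cdot|i)$ is the worst-case distribution at each $i$.
\end{lem}

\paragraph{Perturbing One Transition.}
Under $\nu$, the process started at $J$ spends at least half of its discounted time there. The value is therefore sensitive to $p_J$, although $p_J$ is tiny.

\begin{lem}\label{lem:perturb}
Let $\eps\in(0,1]$. In the instance of Lemma~\ref{lem:realize}, one can increase $p_J$, keeping the rewards and all other $p_i$ fixed, so that the new chain $P'$ is $(1,\rho,d)$-mixing, the value at $J$ drops by more than $2\eps$, and
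\[
\KL(P^*_J\|P'_J)\le\frac{C\eps^2}{\Sigma},\qquad\text{where }\ \Sigma:=\frac{H^2y^{m+1}}{L}.
\]
\end{lem}

\paragraph{Choosing the Ladder.}
A large $\Sigma$ requires a ladder that is tall and quick to climb, while \eqref{eq:adm} allows a tall ladder only few states. We use three designs.
\begin{itemize}
\item \emph{No return:} $J=1$ and $j(0)=0$.
\item \emph{Arithmetic:} $u_i=i\Delta$, with $j(i)=i+1$ and $q_i=0$ for $i<J$.
\item \emph{Geometric:} $u_1=\Delta$ and $j(i)=i+1$ for $i<J$. For $1\le i<J$, take $q_i=1/\ell$ and $u_{i+1}=u_i/(1-q_i/m)$.
\end{itemize}
When $H\ge d^{-1/m}$, their parameters have the following orders, up to powers of $\ell$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Design & $J$ & $y$ & $L$ & $\Sigma$\\
\midrule
No return & $1$ & $d^{-1/m}$ & $H$ & $Hd^{-1-1/m}$\\
Arithmetic & $y$ & $d^{-1/(m+1)}$ & $y$ & $H^2d^{-m/(m+1)}$\\
Geometric & $\ell^2$ & $d^{-1/m}$ & $y^m$ & $H^2d^{-1/m}$\\
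\bottomrule
\end{tabular}
\end{center}

\begin{lem}\label{lem:designs}
If $H\ge C$ and $d\le c$, some admissible ladder has $\Sigma\ge c\,\Gamma/\ell^4$.
\end{lem}

\subsection{Estimating $Q^*$}

Let $\widehat P_{s,a}$ be the empirical distribution of $n$ next states from $(s,a)$. The \emph{plug-in estimator} $\widehat Q$ solves the Bellman equation with $\widehat P$ in place of $P^*$. It does not use $M$, $\rho$ or $d$. To analyze it, we show that $V^*\pm\tau\Psi(V^*)$ are, for a small $\tau$, an approximate supersolution and subsolution of the empirical Bellman equation. These functions are deterministic, so Bernstein's inequality applies directly. The term $\zeta\EB_\nu F$ in \eqref{eq:drift} absorbs the sampling noise.

\begin{lem}\label{lem:plug}
Let $\alpha,\zeta,y$ be as in Theorem~\ref{thm:drift}, and let $\eps,\delta\in(0,1]$. If
\[
n\ge C\,\frac{H^2y^{m-\alpha}+Hy^{m+1}}{\zeta^2\eps^2}\log\frac{8|\SM||\AM|}{\delta},
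\]
then $\|\widehat Q-Q^*\|_\infty\le\eps$ with probability at least $1-\delta$.
\end{lem}

Combining the two subsections gives the number of samples needed per pair.

\begin{thm}\label{thm:gen}
Let $H\ge C$, $d\le c$ and $\eps\in(0,1]$. Then $n^*=\tT(\Gamma/\eps^2)$ if $\lambda<\lambda_c$, and $n^*=\tT(H^2/\eps^2)$ if $\lambda>\lambda_c$. The plug-in estimator attains both rates.
\end{thm}

For the $\chi^2$ penalty with $\lambda<\lambda_c$ and a long horizon, this is $\tT(H^2d^{-2/3}/\eps^2)$. So $d$ affects the cost even when every state can be sampled at will.

\section{Results with Markovian Data}\label{sec:markov}

Along a trajectory, rare states cost a further factor $1/d$. This factor is always sufficient up to a logarithm. It is also necessary, because the only informative state of our hard instances is itself rare.

\begin{lem}\label{lem:visits}
(a) Under Assumption~\ref{a:beh}, if $n\ge\log(8/d)$ and $T\ge Cn\ell/d$, then with probability at least $7/8$ the trajectory contains at least $n$ transitions from every pair.

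(b) In the chains of Section~\ref{sec:hard} started at $o$, we have $\PB(s_t=J)\le d/(1-\rho)^3$ for all $t$.
\end{lem}

\begin{thm}[Minimax trajectory length]\label{thm:markov}
Let $H\ge C$, $d\le c$ and $\eps\in(0,1]$, and let $\lambda_c$ and $\Gamma$ be as in \eqref{eq:rate}. Then
\[
T^*=\tT\Big(\frac{\Gamma}{d\eps^2}\Big)\quad\text{if }\lambda<\lambda_c,
\qquad\qquad
T^*=\tT\Big(\frac{H^2}{d\eps^2}\Big)\quad\text{if }\lambda>\lambda_c.
\]
The first lower bound holds with one action and the second with two. Both hold with $M=1$.
\end{thm}

For the $\chi^2$ penalty, the critical weight is $\lambda_c=\rho/(1-\rho)$. Below it there are three regimes:
\[
\eps^2T^*=
\begin{cases}
\tT(H^4/d), & H\le d^{-1/2},\\
\tT(H/d^{5/2}), & d^{-1/2}\le H\le d^{-5/6},\\
\tT(H^2/d^{5/3}), & H\ge d^{-5/6}.
\end{cases}
\]
With several actions, the improvement over the first line does require a condition beyond Assumption~\ref{a:beh}.

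\begin{prop}\label{prop:drop}
In the setting of Theorem~\ref{thm:markov} with $\lambda<\lambda_c$, the minimax trajectory length under Assumption~\ref{a:beh} alone is $\tT(H^{m+2}/(d\eps^2))$.
\end{prop}

\paragraph*{Discussion.}
\begin{itemize}
\item \emph{Limits on improving Theorem~5.1 of \citet{yang23}.} An expected error of $\eps/4$ implies $\eps$-accuracy, so our lower bounds apply to that theorem and to any algorithm replacing theirs. Take the $\chi^2$ penalty, $\lambda<\lambda_c$ and one action. For long horizons and large $T$, the error $d^{-3}T^{-1/3}\mathrm{poly}(H)$ can be reduced to $\tO(Hd^{-5/6}T^{-1/2})$ with constant probability, and no further.
\item \emph{Bounds of product form.} Let $\lambda<\lambda_c$. At $H=d^{-1/m}$ we have $\eps^2T^*=\tT(H^2/d^2)=\tT(H^{m+2}/d)$. Consider a guarantee $T=\tO(H^ad^{-b}\eps^{-2})$ valid for all $H$ and $d$. If $a=2$, it must have $b\ge2$. If $b=1$, it must have $a\ge m+2$.
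\item \emph{Choice of $k$.} The long-horizon exponent $1+\theta$ tends to $2$ both as $k\to1$ and as $k\to\infty$. It is smallest when $m^2=m+1$, that is, at $k=(3+\sqrt5)/2$, where it equals $(1+\sqrt5)/2$. At this order the arithmetic and geometric ladders are equally hard.
\end{itemize}

\section{Concluding Remarks}\label{sec:conc}

We have determined, up to logarithms, how the cost of learning a mixing robust MDP with a Cressie--Read penalty depends on the accuracy, the horizon and the smallest stationary probability. Several questions remain. Our upper bound $\tO(\Gamma/(d\eps^2))$ also holds at $\lambda=\lambda_c$, but we do not know the rate there, and we have not optimized the dependence of the constants on $(k,\lambda,\rho,M)$. Our results concern the estimation of $Q^*$, and policy learning would need a separate analysis. Finally, the lower bounds allow unlimited memory, while the estimator that matches them stores the empirical transitions. We do not know whether the same rates can be reached with $\mathcal O(|\SM||\AM|)$ storage.

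\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2013)]{azar} M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Bahrami et~al.(2026)]{bahrami} A.~Bahrami, O.~Mortensen and M.~S. Talebi. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931, 2026.
\bibitem[Ben-Tal and Teboulle(2007)]{bental} A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Mathematical Finance}, 17, 2007.
\bibitem[Cavazos-Cadena and Fern\'andez-Gaucherand(1999)]{ccfg} R.~Cavazos-Cadena and E.~Fern\'andez-Gaucherand. Controlled Markov chains with risk-sensitive criteria: average cost, optimality equations, and optimal solutions. \emph{Mathematical Methods of Operations Research}, 49, 1999.
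\bibitem[Chen et~al.(2025)]{cws} Z.~Chen, S.~Wang and N.~Si. Sample complexity of distributionally robust average-reward reinforcement learning. arXiv:2505.10007, 2025.
\bibitem[Coifman and Rochberg(1980)]{coifman} R.~R. Coifman and R.~Rochberg. Another characterization of BMO. \emph{Proceedings of the AMS}, 79, 1980.
\bibitem[Cressie and Read(1984)]{cressie} N.~Cressie and T.~R.~C. Read. Multinomial goodness-of-fit tests. \emph{Journal of the Royal Statistical Society B}, 46, 1984.
\bibitem[Duchi and Namkoong(2021)]{dn} J.~Duchi and H.~Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Iyengar(2005)]{iyengar} G.~Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30, 2005.
\bibitem[Jiao and Li(2026)]{jiao} Y.~Jiao and G.~Li. Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656, 2026.
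\bibitem[Li et~al.(2020)]{li20} G.~Li, Y.~Wei, Y.~Chi, Y.~Gu and Y.~Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. \emph{NeurIPS}, 2020.
\bibitem[Mortensen and Talebi(2026)]{mt26} O.~Mortensen and M.~S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.
\bibitem[Nilim and El~Ghaoui(2005)]{nilim} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53, 2005.
\bibitem[Riesz(1932)]{riesz} F.~Riesz. Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood. \emph{Journal of the London Mathematical Society}, 7, 1932.
\bibitem[Shi et~al.(2023)]{shi} L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist and Y.~Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.
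\bibitem[Wang et~al.(2023)]{wbg} S.~Wang, J.~Blanchet and P.~Glynn. Optimal sample complexity of reinforcement learning for mixing discounted Markov decision processes. arXiv:2302.07477, 2023.
\bibitem[Wang and Zhang(2026)]{wz26} S.~Wang and Z.~Zhang. Central limit theorem for two-time-scale approximate distributionally robust RL. arXiv:2605.08417, 2026.
\bibitem[Yang et~al.(2023)]{yang23} W.~Yang, H.~Wang, T.~Kozuno, S.~M. Jordan and Z.~Zhang. Robust Markov decision processes without model estimation. arXiv:2302.01248, 2023.
\bibitem[Yang et~al.(2026)]{ycc} Y.~Yang, Y.~Chen and Y.~Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\huge\textbf{Appendix}}\end{center}

\section{Proofs of Sections~\ref{sec:pre} and~\ref{sec:val}}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
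The map $\eta\mapsto\EB_P((\eta-V)_+/\Lambda)^{m-1}$ is continuous, and strictly increasing where it is positive. It is at most $1$ at $\min V+\Lambda$ and at least $1$ at $\max V+\Lambda$. This gives $b$.

Since $1/k+1/m=1$ and $\Lambda/k=(m-1)\lambda$, Young's inequality reads
\begin{equation}\label{eq:young}
wx\le(m-1)\lambda w^k+\lambda(x/\Lambda)^m\qquad(w,x\ge0),
\end{equation}
with equality when $w=(x/\Lambda)^{m-1}$. Apply it to any density $w$ and to $x=(\eta-V)_+$. Taking expectations gives
\[
\EB_P[wV]+(m-1)\lambda(\EB_Pw^k-1)\ge\eta-(m-1)\lambda-\lambda\EB_P((\eta-V)_+/\Lambda)^m .
\]
Equality holds for $\eta=b$ and $w=(z/\Lambda)^{m-1}$. Finally, $\lambda(z/\Lambda)^m=wz/m$.
\end{proof}

In the next two proofs, $K$ is the kernel of the policy in Assumption~\ref{a:opt}, and $\mu$ is its stationary distribution.

\begin{proof}[Proof of Proposition~\ref{prop:span}]
We have $D(\nu\|P)=\EB_\nu\chi(\log w)$ for the convex function $\chi(x)=(e^{(k-1)x}-1)/(k-1)$. Bound $\chi$ from below by its tangent at $\log(1/\rho)$. With $\beta=\lambda\rho^{1-k}$, this gives
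\[
\lambda D(\nu\|P)\ge\lambda/\lambda_c+\beta\big(\KL(\nu\|P)+\log\rho\big).
\]
The Gibbs variational formula then yields $\RM(P,V)\ge\lambda/\lambda_c+\beta\log\rho-\beta\log\EB_Pe^{-V/\beta}$.

Let $\phi=e^{-(V^*-\min V^*)/\beta}\in(0,1]$ and $r=e^{-(\lambda/\lambda_c-1)/\beta}<1$. The first inequality in \eqref{eq:step} gives $\phi\le(r/\rho)K\phi$. Iterating at a minimizer of $V^*$, we get
\[
1\le(r/\rho)^t\big(\EB_\mu\phi+M\rho^t\big).
\]
Choosing a constant $t$ with $Mr^t\le1/2$ shows that $\EB_\mu\phi\ge c_2$ for a constant $c_2>0$. Hence the set $A=\{\phi\ge c_2/2\}$ has $\mu(A)\ge c_2/2$. On this set, $V^*\le\min V^*+\beta\log(2/c_2)$.

Choose a constant $t'$ with $M\rho^{t'}\le c_2/4$, so that $K^{t'}(s,A)\ge c_2/4$ for all $s$. The second inequality in \eqref{eq:step} gives $V^*\le1+KV^*$, and so $V^*\le t'+K^{t'}V^*$. At a maximizer of $V^*$ this implies
\[
\tfrac{c_2}{4}\big(\max V^*-\min V^*-\beta\log(2/c_2)\big)\le t'.\qedhere
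\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Let $a$ be greedy at $s$. Take $b,z$ from Lemma~\ref{lem:dual} for $(P^*_{s,a},V^*)$, and let $\|\cdot\|_m$ be the norm of $L^m(P^*_{s,a})$. The number $b'=\max V^*+\Lambda-b$ is nonnegative, and $Y\le b'+z$. Using \eqref{eq:young} with $w=1$, then \eqref{eq:dual} and \eqref{eq:step}, we obtain
\begin{align*}
\|Y\|_m\le b'+\|z\|_m&\le b'+(m-1)\lambda+\lambda(\|z\|_m/\Lambda)^m\\
&=\max V^*+\Lambda-\RM(P^*_{s,a},V^*)\le Y(s)+1.
\end{align*}
Thus $K(Y^m)\le(Y+1)^m$. Start the chain at a maximizer of $V^*$. By Minkowski's inequality and induction, $\EB Y(s_t)^m\le(\Lambda+t)^m$. Since $\max Y^m\le\EB_\mu Y^m/d$, mixing gives
\[
\EB_\mu Y^m\le(\Lambda+t)^m+\frac{M\rho^t}{d}\,\EB_\mu Y^m .
\]
Take $t=\lceil\log(2M/d)/\log(1/\rho)\rceil$. Then $d\sum_sY(s)^m\le\EB_\mu Y^m\le2(\Lambda+t)^m\le C\ell^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sun}]
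Fix $v>x$ and $t\in(0,1)$, and let $O_t=\{r>v_0:g(r)>t\}$. Define
\[
G(r)=|U\cap(-\infty,r]|-tr,\qquad\underline G(r)=\min_{r'\le r}G(r').
\]
Then $O_t=\{G>\underline G\}$. The function $G$ is piecewise linear with finitely many pieces, whose slopes are $1-t$ and $-t$. So, apart from finitely many points, $\underline G$ has slope $0$ on $O_t$ and slope $-t$ elsewhere. Choose $x_0\le x$ with $G(x_0)=\underline G(x)$. Then
\begin{align*}
t\,|O_t\cap[x,v]|&=t(v-x)+\underline G(v)-\underline G(x)\\
&\le t(v-x)+G(v)-G(x_0)=|U\cap[x_0,v]|-t(x-x_0).
\end{align*}
The right side is at most $|U\cap(-\infty,v]|$. If $t\ge g(v)$, it is also at most $g(v)(v-x_0)-t(x-x_0)\le g(v)(v-x)$.

Let $X$ be uniform on $[x,v]$, and let $\beta$ be either $g(v)$ or $|U\cap(-\infty,v]|/(v-x)$. We have shown that $\PB(g(X)>t)\le\beta/t$ for all $t>0$, since the cases $t\ge1$ and $t<\beta$ are trivial. Hence $\beta/g(X)$ stochastically dominates the uniform distribution on $[0,1]$, and
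\[
\frac{\Psi(v)-\Psi(x)}{v-x}=\EB\,g(X)^{-\alpha}\ge\frac{\beta^{-\alpha}}{1+\alpha}.
\]
The second choice of $\beta$ gives the lower bound in the lemma. The first gives $(v-x)\Psi'(v)\le(1+\alpha)(\Psi(v)-\Psi(x))$ for almost every $v$. The function $\Psi$ is locally Lipschitz, because $[v_0,v_0+h]\subset U$ implies
\begin{equation}\label{eq:glow}
g(v)\ge\min\{1,h/(v-v_0)\}.
\end{equation}
So the ratio in the lemma is locally Lipschitz with a nonpositive derivative almost everywhere. It is therefore non-increasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jensen}]
Write $\kappa=1+\alpha$, $t=\EB z/m$ and $\Phi(x)=\Psi(b)-\Psi(b-x)$. We must show that $\EB\Phi(z)\ge(m/\kappa)\Phi(t)$. A finitely supported distribution is a mixture of distributions with the same mean and at most two support points. So we may assume $z\in\{z_1,z_2\}$ with $z_1\le mt\le z_2$.

\emph{Case 1: $z_1\ge t$.} For $x\in[t,b-v_0]$, Lemma~\ref{lem:sun} with left endpoint $b-x$ gives
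\[
\Phi(x)-\Phi(t)\ge(1-t/x)^\kappa\Phi(x)\ge(1-\kappa t/x)\Phi(x).
\]
Hence $\Phi(x)\ge x\Phi(t)/(\kappa t)$, and we take expectations.

\emph{Case 2: $z_1<t$.} Let $r=t/z_2\le1/m$ and $B=(\Phi(z_2)-\Phi(t))/(1-r)^\kappa$. For $0\le x\le t$, Lemma~\ref{lem:sun} with left endpoint $b-z_2$ gives
\[
\Phi(z_2)-\Phi(x)\le B(1-x/z_2)^\kappa .
\]
Taking $x=0$ gives $\Phi(z_2)\le B$, and so $\Phi(t)\le B(1-(1-r)^\kappa)\le\kappa rB$. Now take $x=z_1$. Since $\PB(z=z_1)=(1-mr)/(1-z_1/z_2)$ and $\kappa\ge1$,
\[
\Phi(z_2)-\EB\Phi(z)=\PB(z=z_1)\big(\Phi(z_2)-\Phi(z_1)\big)\le B(1-mr).
\]
Therefore
\[
\EB\Phi(z)-\Phi(t)\ge B\big((1-r)^\kappa-1+mr\big)\ge(m-\kappa)rB\ge(m/\kappa-1)\Phi(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
The interval $[v_0,\max V^*+\Lambda]$ has length $\max Y\le y$. By \eqref{eq:glow} we have $g\ge1/y$ there, which gives the Lipschitz bound.

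By \eqref{eq:dual} and \eqref{eq:step}, $b-\EB_\nu z/m\le V^*(s)+h$. Since $\Psi$ is increasing and $g=1$ on $(V^*(s),V^*(s)+h]$, it follows that
\[
\Psi(b-\EB_\nu z/m)\le\Psi(V^*(s))+h.
\]
On the support of $\nu$ we have $z>0$ and $F=\Psi(b)-\Psi(b-z)$. Also $(1+\alpha)/m=1-\zeta$. So Lemma~\ref{lem:jensen} gives \eqref{eq:drift}.

Since $b\le\max V^*+\Lambda$, we have $z\le Y\le y$. If $\alpha=0$, then $F=z$ and \eqref{eq:growth} follows. Let $\alpha>0$, fix $s'$ with $z=z(s')>0$, and put $v=b-z/2$. Every state with value at most $v$ has depth at least $z/2$. There are at most $(2y/z)^m$ such states, so $|U\cap(-\infty,v]|\le h(2y/z)^m$. Lemma~\ref{lem:sun} gives
\[
F(s')\ge\Psi(v)-\Psi(V^*(s'))\ge c\,z^{1+\alpha(m+1)}y^{-m\alpha},
\]
where $c$ can be chosen uniformly in $\alpha\in(0,1)$. Because $m-\alpha(m+1)\ge0$,
\[
z^{m+1}\le y^{m-\alpha(m+1)}z^{1+\alpha(m+1)}\le Cy^{m-\alpha}F(s').\qedhere
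\]
\end{proof}

\section{Proofs of Section~\ref{sec:gen}}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
\emph{Ladder rows.} Fix $i$, and write $q=q_i$ and $\bar u=u_{j(i)}$. If $q=0$, set $p_i=0$ and $w_1=1/\rho$. If $q>0$, then $i\ge1$ and $\bar u>0$. For $p\in(0,\rho q]$, consider
\[
w_0=\frac qp,\qquad w_1=\frac{1-q}{\rho-p}.
\]
As $p$ increases, $w_0^{k-1}-w_1^{k-1}$ decreases continuously from $+\infty$ to $0$. Let $p_i$ be the solution of
\begin{equation}\label{eq:p}
\Lambda\big(w_0^{k-1}-w_1^{k-1}\big)=\bar u.
\end{equation}
In both cases $(1-q)/\rho\le w_1\le1/\rho$, so $b:=\bar u+\Lambda w_1^{k-1}\le u_o$. Recall that $(k-1)(m-1)=1$. The function $((b-u)_+/\Lambda)^{m-1}$ thus equals $0$ at $o$, equals $w_1$ at $j(i)$, and equals $w_0$ at $0$ when $q>0$. It is therefore the density of $\nu(\cdot|i)$ with respect to $P^*_i$.

By Lemma~\ref{lem:dual}, $\nu(\cdot|i)$ is the worst-case distribution for $u$. Since $\EB_\nu z=\Lambda w_1^{k-1}+q\bar u$,
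\[
\RM(P^*_i,u)=(1-q/m)\bar u+(m-1)\lambda\big(w_1^{k-1}-1\big).
\]
The last term lies in $[\sigma-\Delta,\sigma]$ when $c_1$ is small. By \eqref{eq:adm}, $\RM(P^*_i,u)-u_i\in[-2\Delta,\sigma+\Delta]$.

\emph{Hub row.} Clearly $\RM(P^*_o,u)\le u_o$. Taking $\eta=u_o+\Lambda$ in \eqref{eq:dual} gives, for small $c_1$,
\[
\RM(P^*_o,u)\ge u_o-\lambda\frac{(J+1)d}{1-\rho}\Big(\frac{u_o+\Lambda}{\Lambda}\Big)^m\ge u_o-CJdy^m\ge u_o-2\Delta.
\]

\emph{Rewards.} Let $V=H(1+\sigma)/2+u$, and define
\begin{equation}\label{eq:reward}
R(s):=V(s)-\gamma\RM(P^*_s,V)=\frac{1+\sigma}{2}+\frac{u_s}{H}-\gamma\big(\RM(P^*_s,u)-u_s\big).
\end{equation}
We have $(1+\sigma)/2=\sigma+4\Delta=1-4\Delta$ and $0\le u_s/H\le Cc_1\le\Delta$. So $R(s)\in[3\Delta,1-\Delta]$. By construction $V$ solves the Bellman equation, and hence $V^*=V$.

\emph{Mixing.} For small $c_1$, every row puts mass at least $1-\rho$ on $o$. Two copies of the chain can thus be coupled at each step with probability $1-\rho$, which gives the bound $\rho^t$. Moreover, $\mu(o)\ge1-\rho\ge d$ and $\mu(i)\ge\mu(o)d/(1-\rho)\ge d$. This argument does not depend on the $p_i$.
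\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Write $p=p_J$ and $q=q_J$. Replace $p$ by $p'=(1+\xi)p$ with $\xi\in(0,1]$. Then $p\le\rho/4$ and $p'\le\rho/2$, and the mixing argument above still applies. By \eqref{eq:p}, $(q/p)^{k-1}\ge y/\Lambda$. In particular $p\le Cqy^{1-m}$.

The penalty at $J$ is
\[
D(\nu_J\|P^*_J)=(m-1)\big(q^kp^{1-k}+(1-q)^k(\rho-p)^{1-k}-1\big).
\]
Passing to $p'$ lowers the first term in the parentheses by $q(q/p)^{k-1}(1-(1+\xi)^{1-k})\ge c\xi qy$. It raises the second by at most $C\xi p\le C\xi q$. For large $y_0$, therefore,
\[
\omega:=D(\nu_J\|P^*_J)-D(\nu_J\|P'_J)\ge c\xi qy .
\]

Let $V'$ be the value function under $P'$. The kernel $\nu$ never leaves $\{0,\dots,J\}$. It is optimal for the adversary under $P^*$ and feasible under $P'$. So on this set,
\[
V'-V^*\le\gamma\nu(V'-V^*)-\gamma\lambda\omega\mathbf 1_{\{J\}}.
\]
Iterating gives $V^*(J)-V'(J)\ge\gamma\lambda\omega N$, where $N=\sum_{t\ge0}\gamma^t\nu^t(J|J)$.

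Let $\tau$ be the time to reach $J$ from $0$ under $\nu$. Then $1-\EB\gamma^\tau\le\min\{1,t_\nu/H\}\le L/H$. Conditioning on the first step gives $N=1+\gamma(1-q)N+\gamma qN\,\EB\gamma^\tau$, so
\[
N=\frac{1}{1-\gamma+\gamma q(1-\EB\gamma^\tau)}\ge\frac{H}{1+qL}\ge\frac H2 .
\]
Admissibility implies $\gamma\ge1/2$. Hence $V^*(J)-V'(J)\ge c_3\xi yH/L$ for a constant $c_3$. Take $\xi=3\eps L/(c_3yH)$, which is at most $1$ once $y_0\ge3/c_3$. Bounding KL by the $\chi^2$ divergence,
\[
\KL(P^*_J\|P'_J)\le\frac{\xi^2p^2}{p'}+\frac{\xi^2p^2}{\rho-p'}\le2\xi^2p\le\frac{C\eps^2L}{H^2y^{m+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:designs}]
All three designs satisfy the last inequality in \eqref{eq:adm} by construction. Below, $c_4$ is a small constant. Taking $H$ large and $d$ small ensures $y\ge y_0$ and $1/\ell\le c_1$.

For the no-return design, take $y=c_4\min\{H,d^{-1/m}\}$. It is admissible and $L=H$, so $\Sigma=Hy^{m+1}$. If $H\le d^{-1/m}$, then $\Sigma\ge cH^{m+2}\ge c\Gamma$ and we are done. From now on let $H>d^{-1/m}$. This design then gives $\Sigma\ge cHd^{-1-1/m}$.

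For the arithmetic design, take $J=\lfloor c_4d^{-1/(m+1)}\rfloor$, so that $y=\Delta J$. It is admissible and $L=t_\nu=J$. Hence $\Sigma\ge cH^2d^{-m/(m+1)}$.

For the geometric design, let $J$ be the last index with $u_J\le c_4(d\ell^2)^{-1/m}$. Then $y$ is at least half of this bound. From $(1-\frac{1}{m\ell})^{J-1}=\Delta/y$ we get
\[
J-1\le m\ell\log(y/\Delta)\le C\ell^2,
\]
so the ladder is admissible. An attempt to climb from $0$ ends within $J$ steps. Using $\log(1-q)\ge-q(1+q)$ for $q\le1/2$, and $y^m\le1/d$, it succeeds with probability
\[
(1-1/\ell)^{J-1}\ge(\Delta/y)^{m(1+1/\ell)}\ge cy^{-m}.
\]
Thus $L\le C\ell^2y^m$ and $\Sigma\ge cH^2y/\ell^2\ge cH^2d^{-1/m}/\ell^4$.

The largest of the three values of $\Sigma$ is at least $c\Gamma/\ell^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plug}]
Let $\iota=\log(8|\SM||\AM|/\delta)$ and
\[
\tau=\frac{\zeta\eps}{2mh(H+y^{1+\alpha})},\qquad V^\pm=V^*\pm\tau\Psi(V^*).
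\]
Then $\tau y^\alpha\le\zeta/(2m)$, and so $(1-\tau y^\alpha)^{m-1}\ge1-\zeta/2$. Fix $(s,a)$, and write $\EB$ and $\widehat\EB$ for expectations under $P=P^*_{s,a}$ and $\widehat P=\widehat P_{s,a}$. Take $b,z,w,\nu$ from Lemma~\ref{lem:dual} for $(P,V^*)$, and $F$ from Theorem~\ref{thm:drift}. Put $\bar F=\EB_\nu F$. The Lipschitz bound gives $F\le y^\alpha z$.

\paragraph*{Concentration.}
Consider the deterministic functions
\[
\phi_1=\lambda\Big(\frac z\Lambda\Big)^m=\frac{wz}{m}=\lambda w^k,\qquad
\phi_2=\lambda\Big(\frac{z-\tau F}{\Lambda}\Big)^m,\qquad
\phi_3=\tau wF.
\]
Each lies between $0$ and $m\phi_1\le Cy^m$. By \eqref{eq:growth}, $\EB\phi_1^2=\lambda^2\EB_\nu(z/\Lambda)^{m+1}\le Cy^{m-\alpha}\bar F$. Also $0\le w\le Cy^{m-1}$, and hence $\EB w^2\le Cy^{m-1}$.

Apply Lemma~\ref{lem:bern} to $\phi_1,\phi_2,\phi_3,w$ at every pair. All these bounds hold together with probability at least $1-\delta$, and we work on that event. By the AM--GM inequality and $y^\alpha\le1/\tau$,
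\begin{equation}\label{eq:conc}
|\widehat\EB\phi_i-\EB\phi_i|\le\frac{\zeta\tau\bar F}{8}+e_n\quad(i=1,2,3),\qquad e_n:=\frac{C\iota y^{m-\alpha}}{\zeta\tau n}.
\end{equation}
The assumption on $n$ implies $n\ge C\iota y^{m-1}/\zeta^2$. So $x:=\widehat\EB w$ satisfies $(x-1)^2\le C\iota y^{m-1}/n$ and $|x-1|\le\zeta/4$.

\paragraph*{Subsolution.}
The map $v\mapsto v-\tau\Psi(v)$ is increasing on $[v_0,\max V^*+\Lambda]$. For $\eta=b-\tau\Psi(b)$ we therefore have $(\eta-V^-)_+=z-\tau F$. By convexity, $(z-\tau F)^m\le z^m-m(z-\tau F)^{m-1}\tau F$. Since $z-\tau F\ge(1-\tau y^\alpha)z$, this gives $\phi_2\le\phi_1-(1-\zeta/2)\phi_3$. Using \eqref{eq:dual}, \eqref{eq:conc}, $\EB\phi_3=\tau\bar F$ and \eqref{eq:drift}, we get
\begin{align}
\RM(\widehat P,V^-)&\ge b-\tau\Psi(b)-(m-1)\lambda-\widehat\EB\phi_2\notag\\
&\ge\RM(P,V^*)-\tau\big(\Psi(b)-(1-\zeta)\bar F\big)-e_n\notag\\
&\ge\RM(P,V^*)-\tau\Psi(V^*(s))-\tau h-e_n.\label{eq:sub}
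\end{align}

\paragraph*{Supersolution.}
Use the distribution $w\widehat P/x$ in the definition of $\RM(\widehat P,V^+)$. Where $w>0$, we have $V^+=b+\tau\Psi(b)-z-\tau F$. Hence
\[
\RM(\widehat P,V^+)\le b+\tau\Psi(b)-(m-1)\lambda-\Big(\frac mx-\frac{m-1}{x^k}\Big)\widehat\EB\phi_1-\frac{\widehat\EB\phi_3}{x}.
\]
The expression in parentheses equals $1$ at $x=1$, and its derivative there is $-m+(m-1)k=0$. So it is at least $1-C(x-1)^2$. Since $\widehat\EB\phi_1\le xy/m$, replacing it by $1$ costs at most $C\iota y^m/n$. This is at most $e_n$ if the constant in $e_n$ is large enough. Also $1/x\ge1-\zeta/4$. By \eqref{eq:conc} and \eqref{eq:drift},
\begin{align}
\RM(\widehat P,V^+)&\le\RM(P,V^*)+\tau\big(\Psi(b)-(1-\zeta/2)\bar F\big)+3e_n\notag\\
&\le\RM(P,V^*)+\tau\Psi(V^*(s))+\tau h+3e_n.\label{eq:super}
\end{align}

\paragraph*{Conclusion.}
Let $r=\tau h+3e_n$. Let $\widehat{\mathcal T}$ be the empirical Bellman operator and $\widehat V$ its fixed point. Since $\Psi\ge0$, inequalities \eqref{eq:sub} and \eqref{eq:super} give $\widehat{\mathcal T}V^-\ge V^--r$ and $\widehat{\mathcal T}V^+\le V^++r$. Iterating the monotone operator $\widehat{\mathcal T}$ gives
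\[
V^--Hr\le\widehat V\le V^++Hr.
\]
Insert this in $\widehat Q(s,a)=R(s,a)+\gamma\RM(\widehat P_{s,a},\widehat V)$, and use \eqref{eq:sub} and \eqref{eq:super} again. As $\Psi(V^*)\le y^{1+\alpha}$ and $1+\gamma H=H$,
\[
\|\widehat Q-Q^*\|_\infty\le\tau y^{1+\alpha}+Hr\le\frac\eps2+3He_n.
\]
The assumption on $n$ makes the last term at most $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\emph{Upper bounds.} We apply Lemma~\ref{lem:plug} with $\delta=1/8$ and $|\SM||\AM|\le1/d$, in three ways.
\begin{enumerate}
\item With $\alpha=0$ and $y=H+\Lambda$, it gives $n=\tO(H^{m+2}/\eps^2)$. This does not use Assumption~\ref{a:opt}.
\item By Proposition~\ref{prop:depth}, we may take $y=C\ell d^{-1/m}$. Let $\alpha_*=\min\{m-1,\frac{m}{m+1}\}$ and $\alpha=(1-1/\ell)\alpha_*$. Then $\zeta\ge c/\ell$ and $y^{\alpha_*/\ell}\le C$. Since $1-\alpha_*/m=\theta$, we get $n=\tO((H^2d^{-\theta}+Hd^{-1-1/m})/\eps^2)$.
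\item If $\lambda>\lambda_c$, Proposition~\ref{prop:span} allows $\alpha=0$ and $y=C$. This gives $n=\tO(H^2/\eps^2)$.
\end{enumerate}

\emph{Lower bound for $\lambda<\lambda_c$.} Take the two instances given by Lemmas~\ref{lem:realize}--\ref{lem:designs}. The KL divergence between the laws of their data is at most $Cn\eps^2\ell^4/\Gamma$. Lemma~\ref{lem:lecam} gives $n^*\ge c\Gamma/(\ell^4\eps^2)$.

\emph{Lower bound for $\lambda>\lambda_c$.} Let $\SM=\{0,1\}$, $\AM=\{1,2\}$ and $R(s,a)=s$. From either state, the next state is $\mathrm{Bernoulli}(1/2)$ under action $1$ and $\mathrm{Bernoulli}(p)$ under action $2$. Here $p\in\{1/2,1/2+\xi\}$ with $\xi\le\min\{\rho,1/4\}$. The behavior policy plays action $2$ with probability $4d\le1/2$.

Let $r(p)=\RM(\mathrm{Bernoulli}(p),\mathrm{id})$. Evaluating \eqref{eq:dual} at the maximizer $b>0$ for $p=1/2$ gives
\[
r(1/2+\xi)-r(1/2)\ge\xi\lambda\Lambda^{-m}\big(b^m-(b-1)_+^m\big)=c\xi.
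\]
So action $2$ is greedy in both instances, and $V^*(s)=s+\gamma Hr(p)$. Any two transition rows are within $\xi\le\rho$ in total variation, and every row gives each state probability at least $1/4$. Hence both assumptions hold with $M=1$.

For large $H$ we may take $\xi=C\eps/H$, which separates the values by more than $2\eps$. A sample of action $2$ contributes at most $C\xi^2$ to the KL divergence, and a sample of action $1$ contributes nothing. Lemma~\ref{lem:lecam} gives $n^*\ge cH^2/\eps^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:markov}}

\begin{proof}[Proof of Lemma~\ref{lem:visits}]
(a) Let $t_0=\lceil\log(2M/d)/\log(1/\rho)\rceil$ and fix a pair. Whatever the past, the chain is at this pair $t_0$ steps later with probability at least $d/2$. So its number of visits at the first $\lceil8n/d\rceil$ positive multiples of $t_0$ stochastically dominates a binomial variable with mean at least $4n$. By the Chernoff bound, this number is below $n$ with probability at most $e^{-n}\le d/8$. There are at most $1/d$ pairs.

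(b) Suppose $s_t=J$, and that the last visit to $o$ was at time $t-1-j$. The index rises by at most one per step. So the chain moved from $o$ to one of the at most $j+1$ states $i\ge J-j$, and then avoided $o$ for $j$ steps. Hence
\[
\PB(s_t=J)\le\sum_{j\ge0}(j+1)\frac{d}{1-\rho}\rho^j=\frac{d}{(1-\rho)^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
For each pair, draw in advance an i.i.d.\ sequence of next states, and let the trajectory use the $j$-th entry at its $j$-th visit to the pair. This produces the correct law. Take $n\ge\log(8/d)$ as in the upper bounds of Theorem~\ref{thm:gen}. The plug-in estimator built from the first $n$ entries of each sequence has error at most $\eps$ with probability at least $7/8$. By Lemma~\ref{lem:visits}(a), a trajectory of length $Cn\ell/d$ reveals all these entries with probability at least $7/8$. A union bound proves both upper bounds.

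For $\lambda<\lambda_c$, start the two instances of Lemmas~\ref{lem:realize}--\ref{lem:designs} at $o$. By the chain rule and Lemma~\ref{lem:visits}(b), the KL divergence between the laws of the trajectories is
\[
\sum_{t<T}\PB(s_t=J)\,\KL(P^*_J\|P'_J)\le\frac{CTd\eps^2\ell^4}{\Gamma}.
\]
Lemma~\ref{lem:lecam} gives $T^*\ge c\Gamma/(\ell^4d\eps^2)$.

For $\lambda>\lambda_c$, use the two-state instances from the proof of Theorem~\ref{thm:gen}. Action $2$ is played $4dT$ times in expectation, so the KL divergence is at most $CTd\eps^2/H^2$. Hence $T^*\ge cH^2/(d\eps^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drop}]
The upper bound follows as above from the first application of Lemma~\ref{lem:plug} in the proof of Theorem~\ref{thm:gen}.

For the lower bound, take the no-return design with $y=c_1H$, without imposing $Jdy^m\le c_1$. That condition was used only for the hub row, which we now replace. There are two actions, and $\pi_b$ is uniform. At states $0$ and $1$, both actions have the transitions and rewards of Lemma~\ref{lem:realize}. At $o$, the first action stays at $o$ and has the reward given by \eqref{eq:reward}. The second has reward $0$. It moves to each of $0$ and $1$ with probability $4d/(1-\rho)$, and otherwise stays.

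The second action at $o$ has value at most $\gamma V(o)$, so the function $V$ of Lemma~\ref{lem:realize} is still the optimal value. Every row puts mass at least $1-\rho$ on $o$, and every pair has stationary probability at least $d$. So Assumption~\ref{a:beh} holds.

The value and KL bounds of Lemma~\ref{lem:perturb} involve only the ladder rows. They therefore hold with $\Sigma\ge cH^{m+2}$ when both actions at $J=1$ are perturbed. As in Lemma~\ref{lem:visits}(b), $\PB(s_t=J)\le Cd$. Lemma~\ref{lem:lecam} completes the proof.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lem}[Bernstein's inequality]\label{lem:bern}
Let $X_1,\dots,X_n$ be i.i.d.\ with values in $[0,B]$, and let $\iota>0$. With probability at least $1-2e^{-\iota}$,
\[
\Big|\frac1n\sum_{i=1}^nX_i-\EB X_1\Big|\le\sqrt{\frac{2\iota\,\EB X_1^2}{n}}+\frac{B\iota}{n}.
\]
\end{lem}

\begin{lem}[Le Cam's two-point method]\label{lem:lecam}
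Suppose that two instances differ only in their transitions, and that their optimal Q-functions differ by more than $2\eps$ in some entry. If an estimator has error at most $\eps$ with probability at least $3/4$ on both, then the KL divergence between the two laws of the data is at least $1/2$.
\end{lem}

\begin{proof}
The two success events are disjoint, so the laws are at total variation distance at least $1/2$. Pinsker's inequality gives the claim.
\end{proof}

\end{document}
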